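\documentclass[11pt]{article}
\usepackage[margin=2.5cm,nohead]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\method}[2]{\par\medskip\noindent\fbox{\begin{minipage}{5.9in}{\bf #1}\begin{itemize}#2\end{itemize}\end{minipage}}\par\medskip}

\begin{document}

\title{Curvature-free iteration-complexity of proximal and accelerated proximal methods on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies proximal methods for convex problems, possibly non-smooth and constrained, on complete Riemannian manifolds. We first prove that the proximal point method converges at the rate $\mathcal{O}(1/N)$ on every such manifold, with a universal constant. Our main result is that the method can be accelerated whenever the curvature is non-negative: a randomized scheme reaches accuracy $\epsilon$ with $\mathcal{O}(\epsilon^{-1/2})$ proximal subproblems, up to logarithmic factors. When the objective function is replaced in the subproblems by models of order $\nu$, the same scheme needs $\mathcal{O}(\epsilon^{-2/(3\nu+1)})$ subproblems, again up to logarithms. This is the optimal Euclidean exponent for every order. None of the bounds depends on an upper curvature bound, the injectivity radius, the diameter of the feasible set or the dimension. \\

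\noindent
{\bf keywords:} Complexity, proximal point method, acceleration, composite optimization, non-negative curvature, Riemannian manifold.
\end{abstract}

\section{Introduction}

A basic question in Riemannian convex optimization is how much of the Euclidean complexity theory survives, and what price has to be paid for curvature. Bento, Ferreira and Melo \cite{BFM} gave an answer that involves only the sign of the curvature. They obtained the Euclidean bounds for the gradient and subgradient methods when the curvature is non-negative, and for the proximal point method on Hadamard manifolds. They ended by asking whether the accelerated schemes of Nesterov \cite{Nesterov} and of Beck and Teboulle \cite{BT} have Riemannian counterparts. Their work also raises the question of whether proximal methods really belong to non-positive curvature.

The proximal point method was brought to Hadamard manifolds in \cite{FO}, and its $\mathcal{O}(1/N)$ rate there is proved in \cite{Bacak,BFM}. The proofs use the strong convexity of the squared distance, which positive curvature destroys. Later extensions compensate with other hypotheses. Asymptotic convergence is obtained in \cite{BCO} under a Kurdyka--\L ojasiewicz inequality, and modified methods are studied in \cite{EN,KK} on sets of small diameter under an upper curvature bound. The closest result is that of Mart\'inez-Rubio, Roux and Pokutta \cite{MRP24}. They prove the $\mathcal{O}(1/N)$ rate on uniquely geodesic manifolds with curvature bounded on both sides, which restricts the initial distance to a solution when positive curvature is present.

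Acceleration has received much attention since \cite{BFM}. Negative curvature is known to obstruct it \cite{HM,CB}. In continuous time only a lower curvature bound enters the rate \cite{AOBL}, but the discrete schemes of \cite{MR,KY,Zhou,ZS} use bounds on both sides and a restricted domain. Accelerated proximal and higher-order methods have been developed on Hadamard manifolds, with curvature-dependent constants \cite{MRP23,Han}. The proximal gradient theory of \cite{HW} relies on convexity with respect to a retraction. Accelerated methods have also been obtained in Wasserstein space, a particular space of non-negative curvature \cite{TLG,Nylof,Ushiyama}. As far as we know, no curvature-free accelerated bound was available for proximal, composite or higher-order methods on general manifolds of non-negative curvature.

In this paper, we prove two results. Let $R$ bound the distance from the initial point to a solution. Theorem~\ref{th:ppm} shows that, on {\it every} complete Riemannian manifold, the proximal point method with parameter $\lambda$ converges to a solution and satisfies
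$$
f(p_N)-f^*\leq \frac{4\lambda R^2}{N+1}.
$$
Theorem~\ref{th:acc}, our main result, concerns Lipschitz convex functions on a closed convex subset of a manifold of non-negative curvature. Suppose that one can solve proximal subproblems for models of $f$ of order $\nu\geq1$ with constant $L$ (Definition~\ref{def:model}). Then accuracy $\epsilon$ is reached, in expectation, with
$$
\mathcal{O}\Big(\big(LR^{\nu+1}/\epsilon\big)^{2/(3\nu+1)}\Big)
$$
subproblems, up to logarithmic factors. This recovers the rate of G\"uler's accelerated proximal point method \cite{Guler}, the rate of \cite{BT} for composite problems, and the optimal rates of higher-order methods \cite{MS,KG}. Thus the question of \cite{BFM} has a positive answer in non-negative curvature, up to logarithms and with the use of randomization.

Both proofs compare proximal steps with the gradient flow, which obeys the Euclidean distance estimates on every manifold. The comparison is due to Muratori and Savar\'e \cite{MuSa}, who showed that $K$ steps approximate the flow with error $\mathcal{O}(K^{-1/2})$. For the basic method, we absorb this error in a potential function. For an accelerated method it is too large, because momentum amplifies systematic errors. Our main observation is that, in non-negative curvature, the systematic error can be removed by a random extrapolation along geodesics. This is a metric version of the multilevel estimator of Rhee and Glynn \cite{RG}, which was applied to Euclidean proximal methods in \cite{ACJJS,RECAPP}. We combine it with a momentum rule whose analysis requires neither parallel transport nor an upper curvature bound. The use of predetermined outer parameters for $\nu>1$ follows \cite{KG}.

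The rest of the paper has three sections. Section~\ref{sec:aux} states the problem and collects results on gradient flows, extrapolation and proximal steps. Section~\ref{sec:analysis} contains the methods and their iteration-complexity analysis. Section~\ref{sec:final} discusses the scope of the results.

\section{Notations and basic results}\label{sec:aux}

Throughout, $M$ is a connected, complete, finite dimensional Riemannian manifold with distance $d$, so that closed balls are compact. Curvature means sectional curvature. We consider the problem
\begin{equation}\label{eq:P}
\min\{f(p)~:~p\in\Omega\},
\end{equation}
where $\Omega\subseteq M$ is closed and $f:\Omega\to\mathbb{R}$ is lower semicontinuous. {\it We always assume that any two points of $\Omega$ are joined by a minimal geodesic segment which lies in $\Omega$ and along which $f$ is convex. We also assume that \eqref{eq:P} has a solution, and we write $f^*$ for the optimal value.} This covers convex functions on $\Omega=M$, as in \cite{BFM}. Allowing $\Omega\neq M$ also covers problems on compact manifolds such as spheres, where globally convex functions are constant.

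The {\it slope} of a function $g:\Omega\to\mathbb{R}$ at $p$ is
$$
|\partial g|(p):=\limsup_{q\to p,\; q\in\Omega}\frac{\max\{g(p)-g(q),0\}}{d(p,q)} .
$$
For a convex function on $M$, it is the least norm of a subgradient. By convexity, whenever $|\partial f|(p)$ is finite,
\begin{equation}\label{eq:slope}
f(p)-f(q)\leq|\partial f|(p)\,d(p,q),\qquad q\in\Omega .
\end{equation}

The sign of the curvature will be used only through the following consequence of Toponogov's theorem \cite{CE}.

\begin{proposition}\label{pr:top}
Assume that $M$ has non-negative curvature. Let $\gamma:[0,1]\to M$ be a geodesic of length $\ell$, not necessarily minimal, and let $q\in M$. Then $t\mapsto d^2(\gamma(t),q)-\ell^2t^2$ is concave. In particular,
\begin{equation}\label{eq:top}
d^2(\gamma(\theta),q)\geq(1-\theta)d^2(\gamma(0),q)+\theta d^2(\gamma(1),q)-\theta(1-\theta)\ell^2,\qquad\theta\in[0,1].
\end{equation}
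\end{proposition}

Next we recall gradient flows, which need no hypothesis on the curvature. The three lemmas below are known in closely related forms; see \cite{AGS,MuSa,Petrunin}. We include proofs because of the constraint set.

Let $\kappa\geq0$. Let $g:\Omega\to\mathbb{R}$ be lower semicontinuous and bounded below by $-C(1+d^2(o,\cdot))$ for some $C$ and $o\in\Omega$. Call a minimal geodesic $\gamma:[0,1]\to\Omega$ of length $\ell$ {\it admissible} if $t\mapsto g(\gamma(t))+\kappa\ell^2t^2/2$ is convex, and assume that any two points of $\Omega$ are joined by an admissible geodesic. By \cite[Theorem 2.3.3 and Corollary 2.4.10]{AGS}, each point of $\Omega$ is then the starting point of a {\it gradient curve}. This is a curve $x:[0,\infty)\to\Omega$ such that $x$ and $g\circ x$ are locally absolutely continuous and
\begin{equation}\label{eq:energy}
-(g\circ x)'(t)=\|x'(t)\|^2=|\partial g|^2(x(t))\qquad\text{for almost every } t.
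\end{equation}

\begin{lemma}\label{le:evi}
Let $x$ be a gradient curve of $g$. For almost every $t$, and every admissible geodesic $\gamma$ from $x(t)$ to a point $q\in\Omega$,
\begin{equation}\label{eq:sub}
-\langle x'(t),\gamma'(0)\rangle\leq g(q)-g(x(t))+\frac{\kappa}{2}d^2(x(t),q).
\end{equation}
Consequently, for each $q\in\Omega$, the derivative of $\frac12d^2(x(t),q)$ is bounded almost everywhere by the right-hand side of \eqref{eq:sub}.
\end{lemma}
\begin{proof}
Fix $t$ at which the derivatives in \eqref{eq:energy} exist and \eqref{eq:energy} holds. Put $z=x(t)$, $w=x'(t)$ and $v=\gamma'(0)$, and let $\beta$ be the right-hand side of \eqref{eq:sub}. As $\delta\downarrow0$,
$$
g(\gamma(\delta))\leq g(z)+\delta\beta,\qquad g(x(t+\delta))=g(z)-\delta\|w\|^2+o(\delta).
$$
For small $\delta$, the minimal geodesic from $x(t+\delta)$ to $\gamma(\delta)$ is unique, hence admissible. Let $m_\delta$ be its point with parameter $\theta\in(0,1)$. In normal coordinates at $z$ we have $m_\delta=\delta[(1-\theta)w+\theta v]+o(\delta)$. We bound $g(m_\delta)$ from below using $|\partial g|(z)=\|w\|$, and from above using admissibility. Dividing by $\delta$ and letting $\delta\downarrow 0$ gives
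$$
-\|w\|\,\|(1-\theta)w+\theta v\|\leq\theta\beta-(1-\theta)\|w\|^2 .
$$
If $w=0$, this says $\beta\geq0$. Otherwise, expanding to first order in $\theta$ gives $-\langle w,v\rangle\leq\beta$. The last statement follows from the first variation formula.
\end{proof}

\begin{lemma}\label{le:flow}
Each $p\in\Omega$ is the starting point of a unique gradient curve $x(t)=S_tp$ of $f$. For $p,q\in\Omega$ and $h>0$, the following statements hold:
\begin{itemize}
\item[(i)] $d(S_hp,S_hq)\leq d(p,q)$, and $S_{t+h}=S_tS_h$ for $t\geq 0$;
\item[(ii)] $d^2(S_hp,q)+2h[f(S_hp)-f(q)]+D^2\leq d^2(p,q)$, where $D^2:=2\int_0^h t\|x'(t)\|^2dt$;
\item[(iii)] $d^2(S_hp,q)\leq d^2(p,q)+2h[f(q)-f(p)]+h^2|\partial f|^2(p)$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $g=f$ and $\kappa=0$. Given two gradient curves $x$ and $y$, apply \eqref{eq:sub} to an admissible geodesic from $x(t)$ to $y(t)$ and to its reverse. By the first variation formula, the sum of the two inequalities shows that $d^2(x(t),y(t))$ is non-increasing. This proves uniqueness and (i). Integrating Lemma~\ref{le:evi}, we obtain
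\begin{equation}\label{eq:ievi}
d^2(S_hp,q)\leq d^2(p,q)+2hf(q)-2\int_0^hf(x(t))\,dt .
\end{equation}
An integration by parts and \eqref{eq:energy} give (ii). For (iii), we may assume that $\sigma:=|\partial f|(p)$ is finite. By the Cauchy--Schwarz inequality, \eqref{eq:energy} and \eqref{eq:slope},
$$
d^2(p,x(t))/t\leq f(p)-f(x(t))\leq\sigma\, d(p,x(t)).
$$
Hence $f(x(t))\geq f(p)-t\sigma^2$, and we substitute this into \eqref{eq:ievi}.
\end{proof}

Item (iii) has the form of the basic inequality for the subgradient method \cite[Lemma 2]{BFM}, but it holds in any curvature. The next lemma allows us to extrapolate without leaving $\Omega$. Its general case is the gradient exponential map of Perelman and Petrunin; see \cite{Petrunin}.

\begin{lemma}\label{le:ext}
Assume that $M$ has non-negative curvature. For $a,z\in\Omega$ and $\rho\geq1$, there is $y\in\Omega$ such that
\begin{equation}\label{eq:ext}
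d^2(y,q)+(\rho-1)d^2(a,q)\leq\rho\, d^2(z,q)+\rho(\rho-1)d^2(a,z),\qquad q\in\Omega .
\end{equation}
If $\gamma$ is a geodesic which is minimal from $\gamma(0)=a$ to $\gamma(1)=z$, and $\gamma(\rho)\in\Omega$, then one can take $y=\gamma(\rho)$.
\end{lemma}
\begin{proof}
The last statement is \eqref{eq:top} for $\gamma|_{[0,\rho]}$ with $\theta=1/\rho$. In general, Proposition~\ref{pr:top} allows us to apply Lemma~\ref{le:evi} to $g=-d^2(a,\cdot)/2$ with $\kappa=1$. Let $x$ be a gradient curve of $g$ with $x(0)=z$. Since $\|x'\|=|\partial g|(x)\leq d(a,x)$, we have $d(a,x(t))\leq e^td(a,z)$. Hence $\chi(t):=d^2(x(t),q)$ satisfies
$$
\chi'(t)\leq\chi(t)-d^2(a,q)+e^{2t}d^2(a,z).
$$
Multiplying by $e^{-t}$ and integrating over $[0,\ln\rho]$ gives \eqref{eq:ext} for $y=x(\ln\rho)$.
\end{proof}

We write $\Ext_\rho(a,z)$ for a fixed choice of such a point $y$. It does not depend on $f$. For $\Omega=M$ it is an evaluation of the exponential map. For a spherical cap of radius less than $\pi/2$ it is also explicit. If $\gamma(\rho)\notin\Omega$, reflect it, if necessary, into the hemisphere concentric with $\Omega$, and then move it along its meridian until it reaches $\Omega$. Neither operation increases distances to points of $\Omega$.

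We end this section with the subproblems solved by our methods.

\begin{definition}\label{def:model}
Let $\nu\geq1$ and $L\geq0$. A {\rm model of $f$ at $y\in\Omega$, of order $\nu$ and with constant $L$,} is a function $f_y=f+e_y$, where $e_y:\Omega\to[0,\infty)$ satisfies $e_y(y)=0$ and
$$
\limsup_{q'\to q}\frac{|e_y(q')-e_y(q)|}{d(q',q)}\leq L\,d^\nu(y,q),\qquad q\in\Omega .
$$
A {\rm step of size $h>0$ from $y$} computes a point
\begin{equation}\label{eq:step}
p\in\argmin_{q\in\Omega}\Big\{f_y(q)+\frac1{2h}d^2(y,q)\Big\}
\end{equation}
and the number $s:=(1+u)\,d(y,p)/h$, where $u:=Lh\,d^{\nu-1}(y,p)$ and $0^0:=1$.
\end{definition}

The function in \eqref{eq:step} is lower semicontinuous and coercive, so a minimizer exists. It need not be unique, and any choice is allowed. The choice $f_y=f$ is a model for all $\nu$ and $L$, and it gives the usual proximal step with parameter $\lambda=1/h$. Other examples are given in Section~\ref{sec:composite}. For exact steps, item (iv) below is the local estimate underlying \cite{MuSa}.

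\begin{lemma}\label{le:step}
Let $(p,s)$ be given by a step of size $h$ from $y$, and put $\delta=d(y,p)$. Then:
\begin{itemize}
\item[(i)] $|\partial f|(p)\leq s$;
\item[(ii)] $f(y)-f(p)\geq(1-u)\delta^2/h$;
\item[(iii)] $\delta\leq2h|\partial f|(y)$;
\item[(iv)] $d^2(p,S_hy)\leq h^2\big[|\partial f|^2(y)-(1-4u)s^2\big]$.
\end{itemize}
For $f_y=f$ and $L=0$, item (i) holds for every $y\in M$.
\end{lemma}
\begin{proof}
By the minimality of $p$, as $q\to p$ in $\Omega$,
\begin{equation}\label{eq:min}
f(p)-f(q)\leq(L\delta^\nu+o(1))\,d(p,q)+\frac{d^2(y,q)-\delta^2}{2h}.
\end{equation}
The triangle inequality gives $|\partial f|(p)\leq L\delta^\nu+\delta/h=s$. This argument does not use $y\in\Omega$ when $f_y=f$.

Now take $q=\gamma(t)$ in \eqref{eq:min}, where $\gamma$ is a minimal geodesic from $p$ to $y$ along which $f$ is convex. The left-hand side is at least $t[f(p)-f(y)]$, and $d(y,q)=(1-t)\delta$. Dividing by $t$ and letting $t\downarrow0$ gives (ii).

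Since $e_y\geq0=e_y(y)$, we have $\delta^2/(2h)\leq f(y)-f(p)$. Hence \eqref{eq:slope} gives (iii). Finally, Lemma~\ref{le:flow}(iii) and item (ii) imply
$$
d^2(p,S_hy)\leq h^2|\partial f|^2(y)-(1-2u)\delta^2 .
$$
As $1-2u\geq(1-4u)(1+u)^2$ for $u\geq0$, item (iv) follows.
\end{proof}

\section{Iteration-complexity analysis}\label{sec:analysis}

The first of the four subsections below treats the proximal point method on an arbitrary complete manifold. In the second, we build a randomized step with negligible systematic error. The third uses this step to obtain the accelerated method, and the fourth applies the result to composite problems.

\subsection{Proximal point method}

The method for problem \eqref{eq:P} reads as follows.

\method{Proximal point method}{
\item[(0)] Take $p_0\in M$ and positive numbers $\lambda_k$, and set $k=0$;
\item[(1)] choose $\displaystyle p_{k+1}\in\argmin_{p\in\Omega}\Big\{f(p)+\frac{\lambda_k}2d^2(p_k,p)\Big\}$;
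\item[(2)] increase $k$ by one and return to step 1.}

On a Hadamard manifold, the distance to each solution is non-increasing along the iterates. This fails in general. For example, let $f=0$ on an arc $\Omega$ of the equator of the unit sphere, with length $3\pi/4$ and endpoints $p^*$ and $\bar p$. Let $p_0$ lie on the meridian through $\bar p$, at distance $\alpha\in(0,\pi/2)$ from it. Then $p_1=\bar p$ and $\cos d(p_0,p^*)=\cos\alpha\,\cos(3\pi/4)$, so $d(p_1,p^*)>d(p_0,p^*)$.

The next result shows that the total damage is bounded by a universal factor. Its potential function is of a type familiar in Euclidean space; see \cite{TB}.

\begin{theorem}\label{th:ppm}
Let $M$ be any complete Riemannian manifold, and let $\{p_k\}$ be generated by the proximal point method with $\lambda_k\geq\lambda_0$ for all $k$. Put $T_N:=1/\lambda_0+\sum_{k=0}^{N-1}1/\lambda_k$. Then, for every solution $p^*$ and every $N\geq1$,
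$$
d(p_N,p^*)\leq4d(p_0,p^*),\qquad f(p_N)-f^*\leq\frac{4d^2(p_0,p^*)}{T_N},\qquad|\partial f|(p_N)\leq\frac{4d(p_0,p^*)}{T_N}.
$$
If $\sum_k1/\lambda_k=\infty$, then $\{p_k\}$ converges to a solution. In particular, for $\lambda_k\equiv\lambda$, at most $\lceil 4\lambda d^2(p_0,p^*)/\epsilon\rceil$ iterations are needed to obtain $f(p_N)-f^*\leq\epsilon$.
\end{theorem}
\begin{proof}
Put $h_k=1/\lambda_k\leq h_0$. For $k\geq1$, define
$$
r_k=d(p_k,p^*),\quad\Delta_k=f(p_k)-f^*,\quad s_k=\frac{d(p_{k-1},p_k)}{h_{k-1}},\quad V_k=r_k^2+2T_k\Delta_k+T_k^2s_k^2 .
$$
Lemma~\ref{le:step}(i) gives $|\partial f|(p_k)\leq s_k$. Fix $k\geq1$, and write $h=h_k$ and $T=T_k\geq2h_0$. Let $\rho=d(S_hp_k,p^*)$ and $\eta=d(S_hp_k,p_{k+1})$. Lemma~\ref{le:flow}(iii) and Lemma~\ref{le:step}, with $L=0$, give
$$
\rho^2\leq r_k^2-2h\Delta_k+h^2s_k^2,\qquad\eta^2\leq h^2(s_k^2-s_{k+1}^2),\qquad\Delta_{k+1}\leq\Delta_k-hs_{k+1}^2 .
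$$
By the third inequality,
$$
W:=2(T+h)\Delta_{k+1}+(T+h)^2s_{k+1}^2\leq2(T+h)\Delta_k+(T^2-h^2)s_{k+1}^2 .
$$
With $\mu=(T^2-h^2)/h^2$, the first two then yield $\rho^2+\mu\eta^2+W\leq V_k$. Since $r_{k+1}\leq\rho+\eta$ and $W\geq0$,
$$
V_{k+1}\leq\Big(1+\frac1\mu\Big)(\rho^2+\mu\eta^2)+W\leq\frac{T^2}{T^2-h^2}\,V_k .
$$
From $h\leq h_0$ we get $T(T-h_0)\leq(T-h)(T+h-h_0)$. Therefore $T_kV_k/(T_k-h_0)$ is non-increasing in $k$. As $T_1=2h_0$, we conclude that $V_N\leq2V_1$.

To bound $V_1$, put $R=d(p_0,p^*)$ and $\delta=d(p_0,p_1)$. Comparing $p_1$ with $p^*$ in the first subproblem gives $2h_0\Delta_1+\delta^2\leq R^2$. Hence
$$
V_1=r_1^2+4h_0\Delta_1+4\delta^2\leq(R+\delta)^2+2R^2+2\delta^2\leq8R^2 .
$$
Thus $V_N\leq16R^2$, which bounds $r_N$ and $s_N$. By \eqref{eq:slope}, $\Delta_N\leq r_Ns_N$, so $4T_N\Delta_N\leq V_N$. This proves the three inequalities.

Assume now that $T_N\to\infty$. Then $\Delta_N$ and $s_N$ tend to zero, and $\{p_k\}$ has a cluster point $\bar p$, which is a solution by lower semicontinuity. Fix $j\geq1$. The argument above used only $T_{k+1}=T_k+h_k$ and $T_k\geq 2h_0$. We may therefore repeat it from the index $j$, with $p^*=\bar p$ and with $T_k$ replaced by $2h_0+h_j+\dots+h_{k-1}$. This gives
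$$
d^2(p_N,\bar p)\leq2\big[d^2(p_j,\bar p)+4h_0\Delta_j+4h_0^2s_j^2\big],\qquad N\geq j .
$$
The right-hand side tends to zero along a subsequence, so $p_N\to\bar p$.
\end{proof}

\subsection{Randomized proximal step}

{\it In this subsection and the next, $M$ has non-negative curvature, $f$ is Lipschitz continuous on $\Omega$ with constant $\tau$, and a model of order $\nu$ with constant $L>0$ is given at each point of $\Omega$.} We fix a rule for choosing minimizers and geodesics. All random variables below then take finitely many values.

Our aim is to imitate the map $S_H$. We start with a block of equal steps.

\begin{lemma}\label{le:block}
Let $b,r>0$ satisfy $8Lbr^{\nu-1}\leq1$. Let $q_0\in\Omega$, $s_0\geq|\partial f|(q_0)$, and let $K\geq4bs_0/r$ be a positive integer. For $j=1,\dots,K$, let $(q_j,s_j)$ be given by a step of size $h=b/K$ from $q_{j-1}$. Then
$$
d(q_K,S_bq_0)\leq\sqrt{2/K}\;b\,s_0,\qquad b\,s_K^2\leq4s_0\,d(q_0,q_K).
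$$
\end{lemma}
\begin{proof}
Let $u_j$ be the value of $u$ in the $j$-th step. Suppose that $s_{j-1}^2\leq2s_0^2$. By Lemma~\ref{le:step}(i) and (iii), $d(q_{j-1},q_j)\leq2hs_{j-1}\leq r$, so $u_j\leq1/(8K)$. Item (iv) of that lemma gives
\begin{equation}\label{eq:loc}
0\leq d^2(q_j,S_hq_{j-1})\leq h^2\Big[s_{j-1}^2-\Big(1-\frac1{2K}\Big)s_j^2\Big].
\end{equation}
Since $(1-1/(2K))^K\geq1/2$, induction shows that \eqref{eq:loc} holds for all $j$, and that $s_j^2\leq2s_i^2$ for $0\leq i\leq j\leq K$. The sum of the right-hand sides of \eqref{eq:loc} is thus at most $2h^2s_0^2$. By Lemma~\ref{le:flow}(i) and the Cauchy--Schwarz inequality,
$$
d(q_K,S_bq_0)\leq\sum_{j=1}^Kd(q_j,S_hq_{j-1})\leq\sqrt{2K}\,hs_0 ,
$$
which is the first claim. Next, Lemma~\ref{le:step}(ii) and $u_j\leq1/8$ give
$$
f(q_{j-1})-f(q_j)\geq\frac{1-u_j}{(1+u_j)^2}\,hs_j^2\geq\frac{hs_j^2}{2}\geq\frac{hs_K^2}4 .
$$
Summing over $j$ and using \eqref{eq:slope} proves the second claim.
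\end{proof}

The slope at an extrapolated point may be as large as $\tau$. For this reason we use blocks of geometrically increasing lengths. Fix an integer $n\geq1$ and put $m:=2^{19}n^2$. The input consists of $y\in\Omega$ and $H,r>0$ with $8LHr^{\nu-1}\leq1$.

\method{Approximation of level $j\geq0$}{
\item[(0)] Set $q^0=y$, $\sigma_0=\tau$ and $b_i=2^iH/(2^n-1)$;
\item[(1)] for $i=0,\dots,n-1$, put $K_i=4^jm+\lceil4b_i\sigma_i/r\rceil$, take $K_i$ successive steps of size $b_i/K_i$ starting at $q^i$, and let $(q^{i+1},\sigma_{i+1})$ be the result of the last one;
\item[(2)] return $w_j:=q^n$.}

We measure the error against the quantity $D$ of Lemma~\ref{le:flow}(ii), because this is what the accelerated method can absorb. With $x(t)=S_ty$, define
\begin{equation}\label{eq:B}
D^2:=2\int_0^Ht\|x'(t)\|^2dt,\qquad\xi:=\frac{\tau H}{2^n-1},\qquad B:=D^2+3\xi^2 .
\end{equation}
These numbers are used only in the analysis.

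\begin{lemma}\label{le:level}
The computation of $w_j$ takes at most $2\cdot4^jnm+128\sqrt{nB}/r$ steps. Moreover,
$$
d^2(w_j,S_Hy)\leq\frac{4^{-j}B}{256\,n},\qquad2H[f(w_0)-f(S_Hy)]\leq4B .
$$
\end{lemma}
\begin{proof}
Put $G_i=b_i\sigma_i$, $G=\sum_{i=0}^nG_i$ and $\eta=\sqrt{2/(4^jm)}=2^{-j-9}/n$. Note that $G_0=\xi$ and $b_0+\dots+b_{n-1}=H$. Lemma~\ref{le:block} applies to each block, and together with Lemma~\ref{le:flow}(i) it gives
\begin{equation}\label{eq:track}
d\big(q^i,\,x(b_0+\dots+b_{i-1})\big)\leq\eta G,\qquad i=0,\dots,n .
\end{equation}
Let $\Lambda$ be the length of $x|_{[0,H]}$ and put $\delta_i=d(q^i,q^{i+1})$. By \eqref{eq:track}, $\sum_{i<n}\delta_i\leq\Lambda+2n\eta G\leq\Lambda+G/256$.

Since $b_{i+1}=2b_i$, the second claim of Lemma~\ref{le:block} gives $G_{i+1}^2\leq16G_i\delta_i$. Hence $G_{i+1}\leq G_i/2+8\delta_i$. Summing over $i<n$, we obtain $G-\xi\leq G/2+8\Lambda+G/32$, and therefore $G\leq4\xi+32\Lambda$.

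By \eqref{eq:energy}, $\|x'\|\leq\tau$. The Cauchy--Schwarz inequality on $[b_0,H]$ then gives
$$
\Lambda\leq\tau b_0+\Big(\int_{b_0}^H\frac{dt}t\Big)^{1/2}\Big(\int_{b_0}^Ht\|x'(t)\|^2dt\Big)^{1/2}\leq\xi+D\sqrt{n/2}.
$$
Consequently $G^2\leq(36\xi+32D\sqrt{n/2})^2\leq2^{10}nB$.

The distance bound now follows from \eqref{eq:track} with $i=n$. For $j=0$, we use \eqref{eq:slope} and $b_n\geq H$ to get
$$
f(w_0)-f(S_Hy)\leq\sigma_n\eta G\leq\eta G^2/H\leq2B/H .
$$
Finally, $\sum_{i<n}K_i\leq n(4^jm+1)+4G/r$, which gives the bound on the number of steps.
\end{proof}

Passing from one level to the next multiplies the cost by about four and divides the bound on the squared error by four. This is the balance needed for a multilevel estimator.

\method{Randomized proximal step from $y$ with parameters $(H,r)$}{
\item[(0)] Toss independent coins $j=1,\dots,n$, where coin $j$ shows heads with probability $4^{-j}$. Let $J$ be the largest index of a head, and $J=0$ if there is none;
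\item[(1)] if $J=0$, return $z:=w_0$;
\item[(2)] otherwise compute $w_{J-1}$ and $w_J$, and return $z:=\Ext_{4^J}(w_{J-1},w_J)$.}

For the analysis we also need the {\it ideal step}. It follows the same rule, with one more coin $j=n+1$ and with $w_{n+1}:=S_Hy$. The two steps agree unless the additional coin shows heads.

The next result is the key to acceleration. Its error term is quadratic and does not depend on $q$. The triangle inequality applied to a deterministic approximation would give instead an error proportional to $d(S_Hy,q)$.

\begin{proposition}\label{pr:rand}
The expected number of steps \eqref{eq:step} in the randomized proximal step is at most $5n^2m+256\sqrt{nB}/r$. The output $z$ of the ideal step satisfies
\begin{equation}\label{eq:rand}
\E\,d^2(z,q)\leq d^2(S_Hy,q)+\frac B6,\qquad q\in\Omega .
\end{equation}
\end{proposition}
\begin{proof}
At most two levels are computed, and $J=j$ has probability at most $4^{-j}$. By Lemma~\ref{le:level}, the expected number of steps is at most
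$$
2nm+\sum_{j=1}^n4^{-j}\cdot2(4^{j-1}+4^j)nm+256\sqrt{nB}/r\leq5n^2m+256\sqrt{nB}/r .
$$

For $1\leq j\leq n+1$, put $\pi_j=4^{-j}$ and $\zeta_j=\Ext_{4^j}(w_{j-1},w_j)$. Lemma~\ref{le:level} and the triangle inequality give $4^jd^2(w_{j-1},w_j)\leq9B/(256n)$. Dividing \eqref{eq:ext} by $\rho=4^j$, we obtain
\begin{equation}\label{eq:coin}
\pi_jd^2(\zeta_j,q)+(1-\pi_j)d^2(w_{j-1},q)\leq d^2(w_j,q)+\frac{9B}{256n}.
\end{equation}
Let $Z_0=w_0$. Let $Z_j=\zeta_j$ if coin $j$ shows heads, and $Z_j=Z_{j-1}$ otherwise. Then $z=Z_{n+1}$ and, by independence,
$$
\E\,d^2(Z_j,q)=\pi_jd^2(\zeta_j,q)+(1-\pi_j)\,\E\,d^2(Z_{j-1},q).
$$
Induction and \eqref{eq:coin} give $\E\,d^2(Z_j,q)\leq d^2(w_j,q)+9jB/(256n)$. Taking $j=n+1\leq2n$ proves \eqref{eq:rand}.
\end{proof}

\subsection{Accelerated proximal method}

Let $p_0\in\Omega$, let $R\geq d(p_0,p^*)$ for some solution $p^*$, and let $0<\epsilon\leq LR^{\nu+1}$. Define
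\begin{equation}\label{eq:par}
c:=3\nu+1,\qquad t_k:=1+\frac kc,\qquad r_k:=\frac R{t_k^{3/2}},\qquad H_k:=\frac1{8Lr_k^{\nu-1}}=\frac{t_k^{c/2-2}}{8LR^{\nu-1}} .
\end{equation}
Let $N$ and then $n$ be the least positive integers such that
\begin{equation}\label{eq:Nn}
t_{N-1}^{c/2}\geq\frac{128LR^{\nu+1}}\epsilon,\qquad2^n\geq1+N+\frac{\tau R}\epsilon+\frac{3N^2\tau H_{N-1}}R .
\end{equation}

\method{Accelerated proximal method}{
\item[(0)] Set $a_0=z_0=p_0$ and $k=0$;
\item[(1)] compute $y_k:=\Ext_2(a_k,z_k)$;
\item[(2)] if $k=N-1$, compute the approximation $w$ of level $0$ with input $(y_k,H_k,r_k)$. Return as $\hat p$ whichever of $w$ and $p_0$ has the smaller value of $f$, and stop;
\item[(3)] obtain $z_{k+1}$ by a randomized proximal step from $y_k$ with parameters $(H_k,r_k)$;
\item[(4)] take a minimal geodesic $\gamma:[0,1]\to\Omega$ from $z_{k+1}$ to $a_k$, and set
$$a_{k+1}:=\gamma(\theta_k),\qquad\theta_k:=\frac{t_k-1}{2t_{k+1}-1};$$
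\item[(5)] increase $k$ by one and return to step 1.}

The momentum is stored in the pair $(a_k,z_k)$. The new pair is taken on a geodesic to $a_k$, and not on a geodesic to $z_k$ as in Nesterov's scheme. This allows us to control the noise in $z_k$ with the triangle inequality alone.

For $t\geq1$ and $a,z\in\Omega$, put
$$
Q_t(a,z):=t\,d^2(z,p^*)-(t-1)d^2(a,p^*)+t(t-1)d^2(a,z).
$$
In Euclidean space this equals $\|a+t(z-a)-p^*\|^2$. In general $Q_t\geq0$, because for $t>1$ the triangle inequality gives $d^2(a,p^*)\leq\frac t{t-1}d^2(z,p^*)+t\,d^2(a,z)$.

Let $x_0:=p_0$, $x_{k+1}:=S_{H_k}y_k$ and $\Delta_k:=f(x_k)-f^*$. Let $D_k,\xi_k,B_k$ be the numbers \eqref{eq:B} for $y=y_k$ and $H=H_k$. Finally, define
$$
A_k:=2t_k(t_k-1),\qquad\alpha_k:=A_k+t_k,\qquad\mathcal{V}_k:=Q_{2t_k}(a_k,z_k)+2A_k\big[H_k\Delta_k+d^2(z_k,x_k)\big].
$$

\begin{lemma}\label{le:pot}
For $0\leq k\leq N-1$,
\begin{equation}\label{eq:pot1}
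Q_{t_k}(a_k,x_{k+1})+\alpha_k\big[2H_k\Delta_{k+1}+D_k^2\big]\leq\mathcal{V}_k .
\end{equation}
If the method is run with ideal steps, then, for $0\leq k\leq N-2$,
\begin{equation}\label{eq:pot2}
\E\,\mathcal{V}_{k+1}+\frac{\alpha_k}2\,\E B_k\leq\E\,\mathcal{V}_k+3\alpha_k\xi_k^2 .
\end{equation}
\end{lemma}
\begin{proof}
Write $t=t_k$ and $t'=t_{k+1}$. Lemma~\ref{le:flow}(ii) and \eqref{eq:ext} with $\rho=2$ give, for all $q\in\Omega$,
\begin{equation}\label{eq:two}
d^2(x_{k+1},q)+d^2(a_k,q)+2H_k[f(x_{k+1})-f(q)]+D_k^2\leq2d^2(z_k,q)+2d^2(a_k,z_k).
\end{equation}
For $q=x_k$, the first two terms add up to at least $d^2(a_k,x_{k+1})/2$. Hence
\begin{equation}\label{eq:kin}
\tfrac12d^2(a_k,x_{k+1})+2H_k[\Delta_{k+1}-\Delta_k]+D_k^2\leq2d^2(z_k,x_k)+2d^2(a_k,z_k).
\end{equation}
Multiply \eqref{eq:two} with $q=p^*$ by $t$, add \eqref{eq:kin} multiplied by $A_k$, and subtract $(2t-1)d^2(a_k,p^*)$ from both sides. Since $2t+2A_k=2t(2t-1)$, the result is \eqref{eq:pot1}.

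To prove \eqref{eq:pot2}, we first compare the coefficients. Put $\beta=c/2-1\geq1$. By Bernoulli's inequality,
$$
\Big(t-\frac12\Big)\Big(\frac t{t'}\Big)^{\beta}\geq\Big(t-\frac12\Big)\Big(1-\frac\beta{ct'}\Big)\geq t-\frac12-\frac\beta c=t'-1 .
$$
Since $H_k$ is proportional to $t_k^{\beta-1}$, this is the first of the inequalities
\begin{equation}\label{eq:coef}
H_{k+1}A_{k+1}\leq H_k\alpha_k,\qquad A_{k+1}\leq\alpha_k,\qquad t_k^2\leq\alpha_k\leq2t_k^2 .
\end{equation}
The second follows from $H_{k+1}\geq H_k$, and the third from $t_k\geq1$.

Next, put $\ell=d(a_k,z_{k+1})$. Then $d(a_{k+1},z_{k+1})=\theta_k\ell$ and $(2t'-1)\theta_k=t-1$. Using \eqref{eq:top} to bound $d^2(a_{k+1},p^*)$ from below, we obtain
\begin{align*}
Q_{2t'}(a_{k+1},z_{k+1})&\leq t\,d^2(z_{k+1},p^*)-(t-1)d^2(a_k,p^*)+(t-1)\big[1-\theta_k+2t'\theta_k\big]\ell^2\\
&=Q_t(a_k,z_{k+1}).
\end{align*}

Let $\E_k$ denote expectation conditional on the coins tossed before iteration $k$. These coins determine $a_k$, $x_{k+1}$ and $B_k$. So we may apply \eqref{eq:rand} with $q=p^*$, $q=a_k$ and $q=x_{k+1}$, which gives
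$$
\E_k\,Q_t(a_k,z_{k+1})\leq Q_t(a_k,x_{k+1})+\frac{t^2B_k}6,\qquad\E_k\,d^2(z_{k+1},x_{k+1})\leq\frac{B_k}6 .
$$
Combining these estimates with \eqref{eq:coef} and \eqref{eq:pot1}, we conclude that
$$
\E_k\mathcal{V}_{k+1}\leq Q_t(a_k,x_{k+1})+2\alpha_kH_k\Delta_{k+1}+\frac{\alpha_kB_k}2\leq\mathcal{V}_k-\alpha_kD_k^2+\frac{\alpha_kB_k}2 .
$$
As $D_k^2=B_k-3\xi_k^2$, taking expectations proves \eqref{eq:pot2}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:acc}
Assume that $M$ has non-negative curvature, that $f$ is Lipschitz continuous on $\Omega$ with constant $\tau$, and that models of order $\nu\geq1$ with constant $L>0$ are given. Let $p_0\in\Omega$ lie within distance $R$ of a solution, and let $0<\epsilon\leq LR^{\nu+1}$. Then the output $\hat p\in\Omega$ of the accelerated proximal method satisfies $\E f(\hat p)-f^*\leq\epsilon$. The expected number of subproblems \eqref{eq:step} solved by the method is at most
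$$
C_\nu\Big(\frac{LR^{\nu+1}}\epsilon\Big)^{\frac2{3\nu+1}}\log^4\Big(2+\frac{LR^{\nu+1}+\tau R}\epsilon\Big),
$$
where $C_\nu$ depends only on $\nu$.
\end{theorem}
\begin{proof}
Consider first a run with ideal steps. We have $\mathcal{V}_0=d^2(p_0,p^*)\leq R^2$. Moreover $t_k\leq N$ and, by \eqref{eq:Nn}, $\xi_k\leq R/(3N^2)$ for $k\leq N-1$. Hence $\sum_{k<N}3\alpha_k\xi_k^2\leq R^2$. Sum \eqref{eq:pot2} over $k\leq N-2$, and then use \eqref{eq:pot1} for $k=N-1$ together with $Q_{t_{N-1}}\geq0$. This gives
\begin{equation}\label{eq:total}
\frac12\sum_{k=0}^{N-1}\alpha_k\E B_k+\alpha_{N-1}\,\E\Big[2H_{N-1}\Delta_N+\frac{B_{N-1}}2\Big]\leq2R^2 .
\end{equation}
By Lemma~\ref{le:level}, the point $w$ of step 2 satisfies $2H_{N-1}[f(w)-f^*]\leq2H_{N-1}\Delta_N+4B_{N-1}$. Therefore \eqref{eq:total}, \eqref{eq:coef}, \eqref{eq:par} and \eqref{eq:Nn} imply, for the ideal run,
$$
\E f(w)-f^*\leq\frac{8R^2}{\alpha_{N-1}H_{N-1}}\leq\frac{64LR^{\nu+1}}{t_{N-1}^{c/2}}\leq\frac\epsilon2 .
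$$

Now let the actual run use the same coins $1,\dots,n$ as the ideal run in every iteration. The two runs coincide outside the event $F$ that some additional coin shows heads, and
$$
\mathbb{P}(F)\leq N4^{-n-1}\leq2^{-n}/4 .
$$
On $F$ we still have $f(\hat p)-f^*\leq f(p_0)-f^*\leq\tau R$. Thus $\E f(\hat p)-f^*\leq\epsilon/2+2^{-n}\tau R/4\leq\epsilon$.

It remains to count the subproblems. Let $\tilde B_k$ be the value of $B$ at iteration $k$ of the actual run. Since gradient curves have speed at most $\tau$, we have $\tilde B_k\leq4\tau^2H_k^2$. Hence
$$
\E\sqrt{\tilde B_k}\leq\E\sqrt{B_k}+2\tau H_k\,\mathbb{P}(F)\leq\E\sqrt{B_k}+\xi_k .
$$
By the Cauchy--Schwarz inequality, \eqref{eq:coef} and \eqref{eq:total},
$$
\sum_{k<N}\frac{\E\sqrt{B_k}}{r_k}\leq\frac1R\Big(\sum_{k<N}t_k\Big)^{1/2}\Big(\sum_{k<N}t_k^2\,\E B_k\Big)^{1/2}\leq2N .
$$
Also $\sum_{k<N}\xi_k/r_k\leq N$. By Proposition~\ref{pr:rand}, and by Lemma~\ref{le:level} for the last iteration, the expected number of subproblems is at most $5n^2mN+768\sqrt n\,N=\mathcal{O}(Nn^4)$.

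Finally, the minimality of $N$ gives $N\leq c\,(128LR^{\nu+1}/\epsilon)^{2/c}$. Since $\epsilon\leq LR^{\nu+1}$, we have $\tau H_{N-1}/R\leq N^{c/2}\tau R/\epsilon$. So the minimality of $n$ bounds it by a multiple, depending only on $\nu$, of the logarithm in the statement.
\end{proof}

For exact proximal steps we obtain the following result.

\begin{corollary}\label{cr:prox}
Let $M$, $f$, $p_0$ and $R$ be as in Theorem~\ref{th:acc}, let $\lambda>0$, and let $0<\epsilon\leq\lambda R^2$. A point $\hat p\in\Omega$ with $\E f(\hat p)-f^*\leq\epsilon$ can be computed with an expected number
$$
\mathcal{O}\Big(\sqrt{\lambda R^2/\epsilon}\;\log^4\big(2+(\lambda R^2+\tau R)/\epsilon\big)\Big)
$$
of subproblems $\min_{q\in\Omega}\{f(q)+\frac{\lambda'}2d^2(y,q)\}$, all of them with $\lambda'\geq\lambda$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:acc} with $f_y=f$, $\nu=1$ and $L=\lambda$. Every step has size at most $H_k=1/(8\lambda)$.
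\end{proof}

The condition $\lambda'\geq\lambda$ means that the gain does not come from weakening the regularization. Under the same condition, the basic method needs at least $\lambda R^2/(4\epsilon)$ iterations for $f(p)=2\epsilon|p|/R$ on the real line with $p_0=R$.

\subsection{Composite and higher-order methods}\label{sec:composite}

Let $\nu$ be a positive integer and let $f=\varphi+\psi$ on $\Omega$. Here $\psi$ is a known function, possibly non-smooth, and $\varphi$ is accessible through its derivatives of order at most $\nu$. Only the sum $f$ has to be convex. We consider two smoothness hypotheses.
\begin{itemize}
\item[(a)] $M$ is isometrically embedded in a Euclidean space, on which $\varphi$ is defined and has an $L_\nu$-Lipschitz derivative of order $\nu$.
\item[(b)] $\varphi$ is defined on $M$, and its covariant derivative of order $\nu$ is $L_\nu$-Lipschitz with respect to parallel transport along geodesics.
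\end{itemize}
For $\nu=1$, hypothesis (b) is the usual Lipschitz condition on the gradient vector field.

\begin{corollary}\label{cr:comp}
Let $M$, $f$, $p_0$ and $R$ be as in Theorem~\ref{th:acc}. Assume (a) or (b), and let $0<\epsilon\leq L_\nu R^{\nu+1}$. A point $\hat p\in\Omega$ with $\E f(\hat p)-f^*\leq\epsilon$ can be computed with an expected number
$$
\mathcal{O}\Big(\big(L_\nu R^{\nu+1}/\epsilon\big)^{2/(3\nu+1)}\log^4\big(2+(L_\nu R^{\nu+1}+\tau R)/\epsilon\big)\Big)
$$
of evaluations of $\varphi$ and its derivatives of order at most $\nu$. All evaluations are at points of $\Omega$, and the implied constant depends only on $\nu$.
\end{corollary}
\begin{proof}
It suffices to build, from one evaluation at $y$, a model of order $\nu$ with constant $4L_\nu$. Under (a), let $P_y$ be the Euclidean Taylor polynomial of $\varphi$ at $y$ of degree $\nu$, and set
$$
f_y(q)=P_y(q)+\frac{L_\nu}{(\nu+1)!}|q-y|^{\nu+1}+\psi(q).
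$$
By Taylor's formula $e_y\geq0$, and the Euclidean gradient of $e_y$ at $q$ has norm at most $2L_\nu|q-y|^\nu/\nu!$. Since Euclidean distances do not exceed Riemannian ones, $f_y$ is a model.

Under (b), select any function $\varphi_y$ which satisfies (b) and has the value and derivatives returned at $y$. Such functions exist, since $\varphi$ is one of them, and the selection needs no further evaluation. Apply Taylor's formula along a minimal geodesic from $y$ to $q$, to the differential of $\varphi_y-\varphi$ evaluated on parallel fields. It shows that the gradient of $\varphi_y-\varphi$ at $q$ has norm at most $2L_\nu d^\nu(y,q)/\nu!$. Integrating, $|\varphi_y(q)-\varphi(q)|\leq2L_\nu d^{\nu+1}(y,q)/(\nu+1)!$. Hence
$$
f_y=\varphi_y+\frac{2L_\nu}{(\nu+1)!}d^{\nu+1}(y,\cdot)+\psi
$$
is a model with constant $4L_\nu/\nu!$.
\end{proof}

The case $\nu=1$ gives the bound of \cite{BT}, and the case $\nu=2$ gives the bound $\epsilon^{-2/7}$ of \cite{MS}, both up to logarithms. Euclidean spaces have non-negative curvature. So the Euclidean lower bounds, see \cite{Nesterov,ASS} and, for randomized methods, \cite{GKNS}, show that no dimension-free bound for this class of manifolds can have a smaller exponent.

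\section{Final remarks}\label{sec:final}

We have shown that the proximal point method needs no curvature hypothesis, and that non-negative curvature suffices for acceleration at the Euclidean rates of all orders, up to logarithms. The three inequalities of Theorem~\ref{th:ppm} use the manifold only through Lemma~\ref{le:flow}(iii) and the existence of minimizers of the subproblems. They therefore hold in any metric space where $f$ is geodesically convex and these two properties are available. The first property holds for flows satisfying the evolution variational inequality studied in \cite{MuSa}.

Theorem~\ref{th:acc} counts subproblems, and not arithmetic operations. The subproblems need not be convex, the map $\Ext$ has no closed form for a general set $\Omega$, and the model used under hypothesis (b) is not explicit. We made no attempt to reduce the numerical constants, which are large. We do not know whether the logarithmic factors can be removed, or whether a deterministic method can attain the bound of Corollary~\ref{cr:prox} without an upper curvature bound.

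\end{document}
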